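\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SSq}{\mathrm{SS}}

\begin{document}

\begin{center}
{\large\bf Optimal Two Sample Comparison of Unlabeled Networks\\ and the Inefficiency of Every Distance-Based $F$-Test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two samples of networks are commonly compared by choosing a distance and applying a permutational analysis of variance to the pairwise distances. We show that, when the nodes of different networks are not matched, no choice of distance makes this procedure efficient. Each group consists of $n$ randomly relabeled noisy copies, weighted or binary, of an arbitrary mean network on $v$ nodes, and the group difference is measured by the quotient Euclidean distance. Let $\psi(v,k)=v^{3/2}\sqrt{(\log v)/k}+v\log v$. The minimax squared separation is of order $\psi(v,n)$ for all $n$ between a constant and a superpolynomial function of $v$. It is attained by a permutation test that aligns the networks of each group jointly. In contrast, for every fixed $k\ge2$ and every polynomial sample size, the best separation for tests built by summing functions of at most $k$ networks is of order $\psi(v,k)$. These functions are subject to no moment, continuity or metric assumption. Consequently, there are group differences that a bounded number of networks suffices to detect, while every distance-based $F$-test has asymptotically no more than its nominal power with polynomially many networks.
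\end{abstract}

\noindent{\bf Key Words}: Object Data; Quotient Euclidean Distance; Permutational Analysis of Variance; Fr\'echet Mean; Minimax Testing; Relative Efficiency.

\medskip
\noindent{\bf Short Title}: Efficiency of Two Sample Tests for Networks

\section{Introduction}

Samples in which each observation is an entire network are a standard kind of object data \citep{wang}. They arise in brain imaging, in chemistry and in the study of social groups. Often the nodes of one network have no known counterparts in another. A network is then an adjacency matrix up to relabeling, and the sample space is a non-Euclidean quotient \citep{kolaczyk}. A first inferential question in such a space is whether two groups differ.

\citet{feng} considered comparing the Fr\'echet means of two groups of networks, and set this aside because such means are hard to compute. They instead applied the permutation $F$-test of \citet{anderson} to a new pairwise distance, which combines edgewise and spectral information. They established exactness and studied the first two moments of the statistic for a large class of distances. They also pointed out that the absence of a universal limit distribution obstructs a general theory of power. Two questions remain: how small a difference between groups can be detected, and can a well-designed distance detect it? Experience suggests a positive answer to the second. In Euclidean space the mean-based and pairwise statistics coincide, and for smooth densities a suboptimal kernel test can be made minimax optimal by changing its kernel \citep{bala,schrab}.

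Existing theory for networks does not settle either question. \citet{ghosh} obtained minimax rates when nodes are matched. For unmatched nodes, \citet{dan} found the sample size needed to detect a planted two-block departure from an Erd\H{o}s--R\'enyi model, and showed that tree counts miss it. These results concern particular alternatives and statistics. Closest to our setting is the work on correlated Gaussian networks. \citet{wu} found the threshold for detecting correlation between two unlabeled networks, and \citet{ameen25} found it for any fixed number. Alignment thresholds were obtained by \citet{vassaux} and, for a growing number of networks, by \citet{even}. The two terms of our rate have counterparts in these thresholds. However, that work takes the common signal to be a Gaussian matrix, and it does not address what pairwise comparisons can achieve in a large sample.

Lower bounds for whole classes of statistics have been studied in computer science. \citet{brennan} bound the standardized mean of statistics whose terms involve few observations. Such a bound does not by itself limit the power obtained by thresholding the statistic, as emphasized by \citet{dklp}, who proved lower bounds for thresholded polynomials in non-Gaussian component analysis; see also \citet{dkn}. A distance between networks, however, may be an arbitrary function of two adjacency matrices.

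In this study we answer both questions. We determine the minimax separation up to constant factors, for arbitrary mean networks and a superpolynomial range of sample sizes. We then prove that a test which combines $k$ networks at a time can do no better, up to a constant factor in the separation, than the best test given only $k$ networks per group. In particular, replacing Fr\'echet means by pairwise distances can raise the required sample size from a constant to a superpolynomial function of the number of nodes, whichever distance is used. The main tool is a comparison theorem for thresholds of arbitrary $U$-statistics, which requires no limit distribution.

Section~\ref{sec:method} describes the space and the tests. Section~\ref{sec:theory} presents the results, and Section~\ref{sec:disc} discusses their scope. The longer proofs are in the Supplementary Text that follows.

\section{Method}\label{sec:method}

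\subsection{Parameterization and Distance Metric}

An undirected network on $v\ge3$ nodes is a vector $x\in\R^N$ of edge weights, where $N=v(v-1)/2$. A node permutation $g\in\sym(v)$ permutes these weights, and we identify $g$ with the resulting $N\times N$ permutation matrix. The quotient Euclidean distance is
\[
d(x,y)=\min_{g\in\sym(v)}\|x-gy\|.
\]
The quotient is taken over relabelings, as in \citet{kolaczyk}, whereas the space of \citet{feng} is glued from Euclidean pieces on a common node set. Our lower bounds apply to their test as it stands, because we do not require a test to be invariant under relabeling.

\subsection{Two Independent Sample Test}

We observe networks $X=(X_1,\dots,X_{2n})$ in groups $A=\{1,\dots,n\}$ and $B=\{n+1,\dots,2n\}$. The Fr\'echet sum of squares of a set $S$ of indices is
\[
W(S)=\min_{\mu\in\R^N}\sum_{i\in S}d^2(X_i,\mu)
=\min_{(g_i)_{i\in S}}\frac1{|S|}\sum_{i<j\in S}\|g_iX_i-g_jX_j\|^2 .
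\]
For $2\le k\le n$, let $\SSq_k(U)$ be $(|U|-1)/(k-1)$ times the average of $W(S)$ over the $k$-element subsets $S$ of $U$. We propose the statistics
\begin{equation}\label{eq:F}
F_k=\frac{\SSq_k(A\cup B)-\SSq_k(A)-\SSq_k(B)}{\{\SSq_k(A)+\SSq_k(B)\}/(2n-2)},
\end{equation}
with $F_k=\infty$ if the denominator vanishes. At one extreme, $F_n$ uses the scatter of each group around its Fr\'echet mean, in the spirit of \citet{dubey}. At the other, $\SSq_2(U)=|U|^{-1}\sum_{i<j\in U}d^2(X_i,X_j)$, so $F_2$ is the usual pairwise statistic. A \emph{distance-based $F$-test} is obtained by replacing $d$ in $F_2$ with any symmetric measurable function $D\ge0$, which may depend on $v$ and $n$.

For a statistic $T$, the permutation test rejects when $p\le\alpha$, where
\[
p=\frac1{(2n)!}\sum_{\pi\in\sym(2n)}\mathbf 1\{T(X^\pi)\ge T(X)\},
\qquad X^\pi=(X_{\pi(1)},\dots,X_{\pi(2n)}).
\]

A function of $X$ has \emph{order $k$} if it is a sum of real measurable functions, each depending on at most $k$ of the networks. A \emph{level-$\alpha$ test of order $k$} is either
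\begin{enumerate}
\item[(i)] a permutation test such that, for every $\pi$, the event $\{T(X^\pi)\ge T(X)\}$ equals $\{H_\pi(X)\ge0\}$ for some $H_\pi$ of order $k$; or
\item[(ii)] a test that rejects when $H(X)\ge0$, for some $H$ of order $k$, and has type I error at most $\alpha$ throughout the model under consideration.
\end{enumerate}
The term $\SSq_k(A\cup B)$ is unchanged by $\pi$. Hence $F_k(X^\pi)\ge F_k(X)$ exactly when $\pi$ does not increase $\SSq_k(A)+\SSq_k(B)$, and the $F_k$-test has order $k$. Likewise, every distance-based $F$-test has order $2$, including the test of \citet{feng}. So do the energy test \citep{szekely} and the maximum mean discrepancy test with any prespecified kernel \citep{gretton}. The high-dimensional extension of \citet{feng} uses mutual remoteness, an average of functions of three networks. Its square has order $4$, and so does the resulting test.

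\section{Theoretical Properties of the Tests}\label{sec:theory}

\subsection{Assumptions}\label{sec:assume}

The observations are independent. For $i\in A$ we assume
\[
X_i=g_i(\mu_A+\Gamma_A\xi_i),
\]
and similarly for $i\in B$, under the following conditions.
\begin{enumerate}
\item {\bf Unmatched nodes}: The $g_i$ are unobserved, uniform on $\sym(v)$, and independent of the $\xi_i$.
\item {\bf Sub-Gaussian noise}: The matrices $\Gamma_A,\Gamma_B$ have operator norm at most $\sigma$. The $\xi_i$ are identically distributed within each group, and their coordinates are independent with $Ee^{t\xi_{ie}}\le e^{t^2/2}$ for all real $t$.
\end{enumerate}
Correlated edge weights are allowed. Our lower bounds hold in each of two special cases. In the \emph{Gaussian model} the noise is $N(0,\sigma^2I)$ with $\sigma$ known. In the \emph{binary model} the edges, before relabeling, are independent Bernoulli variables with mean vector $\mu_A$ or $\mu_B$ in $[0,1]^N$, and $\sigma=1/2$. In both, $d(\mu_A,\mu_B)=0$ implies the null hypothesis $H_0$ that the groups have the same distribution.

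Throughout, $\alpha\in(0,1)$ is fixed, limits are taken as $v\to\infty$, and
\[
\psi(v,k)=v^{3/2}\sqrt{\frac{\log v}{k}}+v\log v,
\qquad \Lambda_v=\frac{(\log v)^2}{\log\log v}.
\]
Every sample size that is polynomial in $v$ satisfies $\log n=o(\Lambda_v)$.

\subsection{Type I Error and Power}

Under $H_0$ the observations are exchangeable, so every permutation test has type I error at most $\alpha$ \citep[Section 15.2]{lehmann}. The tests \eqref{eq:F} also have the following guarantee, although they do not use $\sigma$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Under the assumptions of Section~\ref{sec:assume}, let $2\le k\le n$ and $n\ge8\log(4/\alpha)$. If
\[
d^2(\mu_A,\mu_B)\ge C\sigma^2\psi(v,k),
\]
then the permutation test based on $F_k$ has power at least $1-32v^{-v}/\alpha$.
\end{theorem}

The proof is in Section~\ref{sec:S-upper}. For fixed $k$ the required separation does not decrease with $n$. We show next that this cannot be avoided.

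\subsection{Universal Asymptotic Properties of Tests of Bounded Order}

\begin{theorem}[Universal limit on power]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Fix $k\ge2$ and consider the Gaussian or the binary model. For all large $v$ there is a probability distribution $\nu_v$ on pairs $(\mu_A,\mu_B)$ satisfying
\[
d^2(\mu_A,\mu_B)\ge c\,\sigma^2\psi(v,k)
\]
such that, for every sequence $n=n_v$ with $\log n=o(\Lambda_v)$,
\[
\limsup_{v\to\infty}\ \sup_{\phi}\int E_{\mu_A,\mu_B}(\phi)\,d\nu_v\le\alpha .
\]
The supremum is over all level-$\alpha$ tests $\phi$ of order $k$.
\end{theorem}

The distribution $\nu_v$ does not depend on the test, so a distance designed with knowledge of $\nu_v$ fails too. The proof has two ingredients. The first holds on any sample space.

\begin{theorem}\label{thm:compare}
Let $(P_\theta)$ be a measurable family of distributions, let $\Pi$ be a distribution for $\theta$, and put
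\[
\bar P=\int P_\theta\,d\Pi,\qquad
\eta=\TV\Big(\int P_\theta^{\otimes 2k}\,d\Pi,\ \bar P^{\otimes2k}\Big).
\]
Let $H_1,\dots,H_m$ be functions of order $k$ of $n$ observations, and let $\mathcal E=\bigcap_{l=1}^m\{H_l\ge0\}$. Then
\[
\Big|\int P_\theta^{\otimes n}(\mathcal E)\,d\Pi-\bar P^{\otimes n}(\mathcal E)\Big|\le C_{k,m}\,n^2\,\eta^{a(k,m)},
\qquad a(k,m)=\prod_{i=0}^{k-1}\frac1{2^im+2},
\]
where $C_{k,m}$ depends only on $k$ and $m$.
\end{theorem}

The second ingredient is a family of network distributions for which $\eta$ is smaller than every power of $1/v$. Let $\gamma$ be the standard Gaussian distribution on $\R^N$. For $0<r\le1/2$ and $\theta\in\R^N$, let
\begin{equation}\label{eq:P}
P_\theta=\text{the law of } g\big(\sqrt r\,\theta+\sqrt{1-r}\,Z\big),
\end{equation}
where $Z\sim\gamma$ and the uniform $g\in\sym(v)$ are independent. Put $s=\sqrt{r/(1-r)}\in[\sqrt r,1]$. Multiplying an observation by $\sigma/\sqrt{1-r}$ gives the Gaussian model with mean $\mu(\theta)=\sigma s\theta$. Recording which coordinates are positive gives the binary model with $\mu(\theta)_e=\Pr\{N(0,1)\le s\theta_e\}$. Both maps act on one network at a time and so preserve the order of a test. It therefore suffices to prove lower bounds for data from \eqref{eq:P}.

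Call $(\theta,\theta')$ \emph{separated} if, for every $g$, at least $N/20$ coordinates $e$ have $\theta_e>1$ and $(g\theta')_e<0$. On each such coordinate $\mu(\theta)$ and $g\mu(\theta')$ differ by at least $\sigma\sqrt r/3$, in either model. Thus, for $v\ge10$, a separated pair satisfies
\begin{equation}\label{eq:sep}
d^2\big(\mu(\theta),\mu(\theta')\big)\ge\sigma^2rv^2/400 .
\end{equation}

\begin{proposition}\label{prop:prior}
There are distributions $\Pi=\Pi_v$ on $\R^N$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\Pi\otimes\Pi$, and also under $\gamma\otimes\gamma$, a pair is separated with probability $1-o(1)$.
\item[(b)] Fix an even $q\ge2$ and let $r=\frac12\sqrt{(\log v)/(qv)}$. For large $v$,
\[
\TV\Big(\int P_\theta^{\otimes q}\,d\Pi,\ \bar P^{\otimes q}\Big)\le e^{-\Lambda_v/600}.
\]
\item[(c)] Let $r=(\log v)/(4v)$. For large $v$, $\TV(P_\theta,P_{\theta'})\le e^{-\Lambda_v/220}$ for $\Pi\otimes\Pi$-almost all pairs.
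\end{enumerate}
\end{proposition}

Theorem~\ref{thm:compare} and Proposition~\ref{prop:prior} are proved in Sections~\ref{sec:S-compare} and~\ref{sec:S-prior}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=2k$ and $r$ as in Proposition~\ref{prop:prior}(b). Draw $\theta_A,\theta_B$ independently from $\Pi$, and sample the groups from $P_{\theta_A}$ and $P_{\theta_B}$. Let $\mathbb Q$ be the resulting law of $X$. The two groups are independent under $\mathbb Q$. Fixing the observations in one group does not increase the order of a function. We may therefore apply Theorem~\ref{thm:compare} to each group in turn. For fixed $m$ and any event $\mathcal E$ as in that theorem,
\begin{equation}\label{eq:fool}
|\mathbb Q(\mathcal E)-\bar P^{\otimes2n}(\mathcal E)|\le2C_{k,m}\,n^2e^{-a(k,m)\Lambda_v/600}=o(1).
\end{equation}

Consider a permutation test of order $k$. Its $p^m$ is the average, over $\pi_1,\dots,\pi_m$, of the indicators of $\bigcap_l\{H_{\pi_l}\ge0\}$. By \eqref{eq:fool}, each moment of $p$ differs by $o(1)$ between $\mathbb Q$ and $\bar P^{\otimes2n}$, uniformly over tests. Given $\epsilon>0$, take a continuous $f:[0,1]\to[0,1]$ that equals $1$ up to $\alpha$ and $0$ beyond $\alpha+\epsilon$. Uniform approximation of $f$ by polynomials gives
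\[
\mathbb Q(p\le\alpha)\le E_{\mathbb Q}f(p)\le \bar P^{\otimes2n}(p\le\alpha+\epsilon)+o(1)\le\alpha+\epsilon+o(1),
\]
where the last step uses exchangeability.

For a test of type (ii), the law $\int P_\theta^{\otimes2n}d\Pi$ is a mixture of null distributions. Theorem~\ref{thm:compare} gives $\bar P^{\otimes2n}(H\ge0)\le\alpha+o(1)$, and \eqref{eq:fool} gives the same bound under $\mathbb Q$.

Let $\nu_v$ be the law of $(\mu(\theta_A),\mu(\theta_B))$ conditional on separation. By Proposition~\ref{prop:prior}(a), this conditioning changes the average power by $o(1)$. For fixed $k$ and large $v$, the bound \eqref{eq:sep} is at least $\sigma^2\psi(v,k)/2500$.
\end{proof}

Choosing a kernel bandwidth as the (lower) median pairwise distance does not help. Break ties by index. The event that a given pair has the median rank is defined by two inequalities of order $4$. On this event, the comparisons $T(X^\pi)\ge T(X)$ also have order $4$. Summing \eqref{eq:fool} over the fewer than $2n^2$ pairs leaves an error of $o(1)$, so the proof applies with $k=4$.

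\subsection{Minimax Separation and Relative Efficiency}

The next result, proved in Section~\ref{sec:S-minimax}, places no restriction on the test.

\begin{theorem}\label{thm:minimax}
For every $\epsilon>0$ there are $c_\epsilon>0$ and $v_\epsilon$ such that the following holds when $v\ge v_\epsilon$ and $1\le n\le e^{\Lambda_v/250}$. In the Gaussian or the binary model, every level-$\alpha$ test has power at most $\alpha+\epsilon$ at some pair with $d^2(\mu_A,\mu_B)\ge c_\epsilon\sigma^2\psi(v,n)$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the minimax squared separation is of order
\[
\sigma^2\Big(v^{3/2}\sqrt{\frac{\log v}{n}}+v\log v\Big),\qquad 8\log(4/\alpha)\le n\le e^{\Lambda_v/250},
\]
and that $F_n$ attains it. By Theorems~\ref{thm:upper} and~\ref{thm:main}, $F_k$ is rate optimal among tests of order $k$. In particular, no distance improves on the exact quotient Euclidean distance by more than a constant factor. Yet with $n=v$ even that distance misses the minimax rate by a factor of order $\sqrt{v/\log v}$. In terms of sample size the loss is much larger.

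\begin{corollary}[Zero relative efficiency]\label{cor:are}
Fix $k\ge2$ and consider the alternatives $d^2(\mu_A,\mu_B)\ge c\sigma^2\psi(v,k)$ in either model, with $c$ as in Theorem~\ref{thm:main}. There is an integer $n_0$, depending only on $k$ and $\alpha$, such that the $F_{n_0}$-test with $n_0$ networks per group has power tending to one uniformly over these alternatives. Every sequence of level-$\alpha$ tests of order $k$ with $\log n=o(\Lambda_v)$ has worst-case power at most $\alpha+o(1)$. The case $k=2$ includes all distance-based $F$-tests.
\end{corollary}

\begin{proof}
Take $n_0\ge\max\{4k(C/c)^2,\,8\log(4/\alpha)\}$. Then $\psi(v,n_0)/\psi(v,k)\to\sqrt{k/n_0}\le c/(2C)$, so Theorem~\ref{thm:upper} applies for large $v$. The second assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{An Example with Matched Nodes}

Suppose in the Gaussian model that the $g_i$ are known, and use the ordinary Euclidean distance. Then $W(S)=|S|^{-1}\sum_{i<j\in S}\|X_i-X_j\|^2$. Averaging over subsets gives $\SSq_k(U)=\SSq_2(U)$, so
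\[
F_2=F_3=\dots=F_n .
\]
Here pairwise distances lose nothing. The problem reduces to detecting a Gaussian mean in $\R^N$, for which the minimax squared separation is of order $\sigma^2\sqrt N/n\asymp\sigma^2v/n$ \citep{baraud}. The identity fails in the quotient space because the best alignments of different pairs need not be compatible. Corollary~\ref{cor:are} shows that no other distance can make up for this failure.

\section{Conclusion and Discussion}\label{sec:disc}

For networks with unmatched nodes, the worst-case resolution of a two-sample test is governed by the number of networks that enter each term of its statistic. Aligning $k$ networks jointly gives the squared separation $\psi(v,k)$, and for fixed $k$ polynomially many further networks do not improve this rate. Joint alignment helps until $k$ is of order $v/\log v$. From there on, in the range of Theorem~\ref{thm:minimax}, every test is limited to order $v\log v$.

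The results have several limitations. The lower bounds are worst-case and asymptotic in $v$, and their constants are not meant for networks of practical size. They do not contradict good performance of a particular distance on structured alternatives. The statistics $F_k$ require exact graph matching, and we make no claim that the rates are attainable in polynomial time. Theorem~\ref{thm:main} does not cover arbitrary functions of the distance matrix, such as the spanning-tree test of \citet{chen}, or distances learned freely from the data, although Theorem~\ref{thm:minimax} does. The rates for sample sizes beyond the stated ranges are not determined here.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Text}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:S-upper}

As in \citet{ameen25}, we combine concentration of quadratic forms with a union bound over alignments. We use the Hanson--Wright inequality \citep{rudelson}: if $\xi$ has independent coordinates as in Assumption 2, then for every matrix $\mathbf M$ and $t>0$,
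\[
\Pr\big\{|\xi^\top \mathbf M\xi-E\xi^\top \mathbf M\xi|>C_0(\|\mathbf M\|_F\sqrt t+\|\mathbf M\|_{\rm op}t)\big\}\le2e^{-t}
\]
with $C_0$ absolute.

Since $W$ is invariant under relabeling, we may assume $X_i=\mu_i+Z_i$, where $Z_i=\Gamma_i\xi_i$ and $\mu_i,\Gamma_i$ are those of the group of $i$. Put $\rho=d(\mu_A,\mu_B)$, $L=v\log v$ and $c_i=\|Z_i\|^2-k^{-1}E\|Z_i\|^2$.

Fix $S$ with $|S|=k$ and an alignment $g=(g_i)_{i\in S}$, and let $\bar\mu_g=k^{-1}\sum_{i\in S} g_i\mu_i$. Expanding the squares gives
\[
\frac1k\sum_{i<j\in S}\|g_iX_i-g_jX_j\|^2=\sum_{i\in S}c_i+V_g+Y_g-Q_g,
\]
where, with sums over $S$,
\begin{gather*}
V_g=\sum\|g_i\mu_i-\bar\mu_g\|^2,\qquad Y_g=2\sum\langle g_i\mu_i-\bar\mu_g,\,g_iZ_i\rangle,\\
Q_g=\frac1k\Big\|\sum g_iZ_i\Big\|^2-\frac1k\sum E\|Z_i\|^2 .
\end{gather*}
The variable $Y_g$ is sub-Gaussian with variance proxy $4\sigma^2V_g$. Hence, with probability at least $1-2e^{-t}$,
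\[
|Y_g|\le2\sigma\sqrt{2V_gt}\le V_g/2+4\sigma^2t .
\]
The variable $Q_g$ is a centered quadratic form in $(\xi_i)_{i\in S}$ whose matrix has rank at most $N$ and operator norm at most $\sigma^2$. Hence $|Q_g|\le C_0\sigma^2(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.

Let $e_S=\max_g\{(|Y_g|-V_g/2)_++|Q_g|\}$. There are at most $e^{kL}$ alignments. Taking $t=2kLu$ shows that $\Pr(e_S>ub)\le4e^{-kLu}$ for $u\ge1$, where $b=C_1\sigma^2k\psi(v,k)$ and $C_1$ is absolute. Consequently
\begin{equation}\label{eq:excess}
E(e_S-b)_+\le4be^{-L}.
\end{equation}
With $V(S)=\min_gV_g$, we have
\[
\tfrac12V(S)-e_S\le W(S)-\sum_{i\in S}c_i\le\tfrac32V(S)+e_S .
\]
If $S$ lies within one group, then $V(S)=0$. In general $V(S)\ge|S\cap A|\,|S\cap B|\,\rho^2/k$, because $V_g=k^{-1}\sum_{i<j}\|g_i\mu_i-g_j\mu_j\|^2$.

For an $n$-element set $U$, let $\overline W(U)$ be the average of $W(S)$ over $k$-subsets of $U$, plus the same average for $U^c$. Define $\bar e(U)$ similarly. Then $p$ is the fraction of sets $U$ with $\overline W(U)\le\overline W(A)$. The $c_i$ contribute $(k/n)\sum_{i=1}^{2n}c_i$ to $\overline W(U)$, whatever $U$ is.

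Call $U$ balanced if $m=|U\cap A|$ lies in $[n/4,3n/4]$. For such $U$, the average of $|S\cap A|\,|S\cap B|$ over the $k$-subsets of $U$, or of $U^c$, is
\[
k(k-1)\frac{m(n-m)}{n(n-1)}\ge\frac{3k^2}{32}.
\]
It follows that
\[
\overline W(U)-\overline W(A)\ge\tfrac3{32}k\rho^2-\bar e(U)-\bar e(A).
\]
Choose $C$ so that $3k\rho^2/32\ge5b$. The quantity $\bar e(U)+\bar e(A)$ is a sum of four averages of the $e_S$. By \eqref{eq:excess} and Markov's inequality, it is at least $5b$ with probability at most $16e^{-L}$.

By the inequality of \citet{hoeffding} for sampling without replacement, the fraction of unbalanced sets is at most $2e^{-n/8}\le\alpha/2$. The balanced sets contribute at most $16e^{-L}$ to $Ep$. Markov's inequality now gives $\Pr(p>\alpha)\le32e^{-L}/\alpha$. \qed

\section{Proof of Theorem~\ref{thm:compare}}\label{sec:S-compare}

We replace the observations one at a time, as in Lindeberg's method, and lower the order by squaring, as in \citet{babai}. The following lemma makes this possible for thresholds of arbitrary real functions. It replaces a given threshold by a random one.

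\begin{lemma}\label{lem:orthant}
Let $\lambda,\nu$ be probability measures on $\R^m$. Let $O=\prod_lI_l$, where each $I_l$ is $(-\infty,t_l)$ or $(-\infty,t_l]$, and put $\Delta=|\lambda(O)-\nu(O)|$. Let $\zeta_1,\dots,\zeta_m$ be independent, with $\zeta_l$ distributed as the $l$th marginal $\nu_l$ of $\nu$. Then
\[
\Delta^{m+2}\le4(2m)^m\sum_{J\subset\{1,\dots,m\}}\ \sum_{\prec\in\{<,\le\}}E\Big[\big((\lambda-\nu)\{u:u_l\prec\zeta_l\text{ for all }l\in J\}\big)^2\Big].
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$, and put $\epsilon=\Delta/(2m)$ and $a_l=\nu_l(I_l)$. Realize $\zeta_l$ as the $U_l$-quantile of $\nu_l$, with $U_l$ independent and uniform on $(0,1)$. Then
\[
\nu_l(-\infty,\zeta_l)\le U_l\le\nu_l(-\infty,\zeta_l].
\]

Suppose $\lambda(O)>\nu(O)$. Let $J=\{l:a_l\le1-\epsilon\}$. With probability at least $\epsilon^m$ we have $a_l<U_l<a_l+\epsilon$ for all $l\in J$. In that case $\zeta_l\notin I_l$ for $l\in J$, so $O'=\{u:u_l<\zeta_l,\ l\in J\}$ contains $O$. Each coordinate, whether in $J$ or not, contributes at most $\epsilon$ to $\nu(O'\setminus O)$. Hence $(\lambda-\nu)(O')\ge\Delta/2$.

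Suppose $\lambda(O)<\nu(O)$. Then every $a_l\ge\Delta$. With probability $\epsilon^m$ we have $a_l-\epsilon<U_l<a_l$ for all $l$. In that case $\zeta_l\in I_l$, so $O'=\{u:u_l\le\zeta_l\text{ for all }l\}$ is contained in $O$, and $\nu(O\setminus O')\le m\epsilon$. Hence $(\nu-\lambda)(O')\ge\Delta/2$.

In either case one term of the sum is at least $\epsilon^m\Delta^2/4$.
\end{proof}

Let $\theta\sim\Pi$. Call a random vector \emph{hybrid} if its coordinates are independent given $\theta$, each with conditional law $P_\theta$ or $\bar P$ according to a fixed pattern. A hybrid vector with at most $2k$ coordinates is within $\eta$ in total variation of an i.i.d.\ sample from $\bar P$.

For $0\le s\le k$, let $\varepsilon(s,m)$ be the supremum of
\[
\big|\Pr\{(Y,X)\in\mathcal E\}-\Pr\{(Y,X^0)\in\mathcal E\}\big|
\]
over the following choices.
\begin{itemize}
\item The vector $(Y,X)$ is hybrid, $Y$ has $2(k-s)$ coordinates, and $X$ has at most $n$.
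\item The vector $X^0$ has the same length as $X$, is i.i.d.\ from $\bar P$, and is independent of $(\theta,Y)$.
\item The event $\mathcal E$ is an intersection of at most $m$ sets $\{H_l<0\}$ or $\{H_l\le0\}$, where $H_l(y,x)=\sum_{|I|\le s}h_{l,I}(y,x_I)$.
\end{itemize}
The functions $h_{l,I}$ may depend on all of $y$. Clearly $\varepsilon(0,m)=0$. After changing the signs of the $H_l$, the theorem is a bound on $\varepsilon(k,m)$. We claim that for $s\ge1$,
\begin{equation}\label{eq:rec}
\varepsilon(s,m)\le C_m\,n\,\{\varepsilon(s-1,2m)+\eta\}^{1/(m+2)}.
\end{equation}

By adding trivial inequalities we may assume that there are exactly $m$. Change the conditional laws of the coordinates of $X$ from $P_\theta$ to $\bar P$ one at a time, and consider one step. Let $x$ denote the coordinate being changed and $X'$ the others. Write $H_l=H_l^*(x)-t_l$, where $H_l^*(x)$ collects the terms with $x$ among their arguments. Both $H_l^*(x)$ and $t_l$ depend on $(Y,X')$. For fixed $x$ and $Y$, the function $H_l^*(x)$ has order $s-1$ in $X'$.

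Given $(\theta,Y,X')$, let $\Delta$ be the absolute change in the conditional probability of $\mathcal E$. Apply Lemma~\ref{lem:orthant}, with $\lambda$ and $\nu$ the laws of $(H_l^*(x))_l$ under $x\sim P_\theta$ and $x\sim\bar P$. We can take $\zeta_l=H_l^*(z_l)$, where the $z_l$ are i.i.d.\ from $\bar P$ and independent of everything else. This gives
\begin{equation}\label{eq:square}
E\Delta^{m+2}\le4(2m)^m\sum_{J,\prec}E\Big[\Big(\int\chi\,d(P_\theta-\bar P)\Big)^2\Big],
\quad \chi(x)=\prod_{l\in J}\mathbf 1\{H_l^*(x)-H_l^*(z_l)\prec0\}.
\end{equation}
The thresholds $t_l$, which have order $s$ in $X'$, no longer appear.

Fix $J$, $\prec$ and $z$. On expanding the square, the expectation becomes a sum of four probabilities $\Pr\{\chi(U)=\chi(U')=1\}$ with signs $+,-,-,+$. Here $(Y,U,U',X')$ is hybrid, and the four terms correspond to the four choices of conditional laws for $U,U'$. The event is defined by at most $2m$ inequalities of order $s-1$ in $X'$, with $(Y,U,U')$ in the role of $Y$.

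Replacing $X'$ by an independent i.i.d.\ sample from $\bar P$ therefore changes each probability by at most $\varepsilon(s-1,2m)$. The vector $(Y,U,U')$ is now independent of that sample and has at most $2k$ coordinates. Replacing it in the same way costs at most $\eta$. After both replacements the four probabilities are equal and cancel. Thus each expectation in \eqref{eq:square} is at most $4\{\varepsilon(s-1,2m)+\eta\}$. Jensen's inequality and summation over at most $n$ steps prove \eqref{eq:rec}.

Finally, put $a(0,m)=1$ and note that $a(s,m)=a(s-1,2m)/(m+2)$. Since $\eta\le1$ and $n\cdot n^{2/(m+2)}\le n^2$, induction on $s$ gives $\varepsilon(s,m)\le C_{s,m}n^2\eta^{a(s,m)}$. \qed

\section{Proof of Proposition~\ref{prop:prior}}\label{sec:S-prior}

We expand likelihoods in invariant polynomials, as is done in multi-reference alignment \citep{perry} and network correlation testing \citep{mao}. The distribution $\Pi$ will be $\gamma$ conditioned so that all invariants of low degree are almost constant. Throughout this section $v$ is sufficiently large.

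\subsection{Invariant Polynomials}

Let $h_a$, for $a\in\{0,1,\dots\}^N$, be the orthonormal Hermite polynomials of $\gamma$. An orbit $o$ of multi-indices under $\sym(v)$ is an unlabeled multigraph. The functions $(\#o)^{-1/2}\sum_{a\in o}h_a$ are orthonormal. Collect those of degree $j$ in a vector $\Phi_j(x)\in\R^{M_j}$, and put
\[
K_j(x,y)=\langle\Phi_j(x),\Phi_j(y)\rangle=E_g\sum_{|a|=j}h_a(x)h_a(gy).
\]
Then $E_\gamma\|\Phi_j\|^2=E_{\gamma\otimes\gamma}K_j^2=M_j$, and the $K_j$ are mutually orthogonal. We have $M_0=M_1=1$. Also $M_j\le(2j^2)^j$, because a multigraph with $j$ edges has at most $2j$ nonisolated nodes.

We use two standard facts \citep{janson}. The first is Mehler's formula, which for $0\le t<1$ gives
\[
K^{(t)}(x,y):=\sum_{j\ge0}t^jK_j(x,y)=(1-t^2)^{-N/2}\,E_g\exp\Big\{\frac{2t\langle x,gy\rangle-t^2(\|x\|^2+\|y\|^2)}{2(1-t^2)}\Big\}.
\]
In particular $\ell_\theta=K^{(\sqrt r)}(\theta,\cdot)$ is the density of $P_\theta$ with respect to $\gamma$, and
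\begin{equation}\label{eq:inner}
\langle\ell_\theta,\ell_{\theta'}\rangle_{L^2(\gamma)}=K^{(r)}(\theta,\theta').
\end{equation}
The second is hypercontractivity: a polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_Q\le(Q-1)^{j/2}\|f\|_2$ for $Q\ge2$. Since $K_j$ has degree $2j$,
\begin{equation}\label{eq:hyper}
\|K_j\|_{L^Q(\gamma\otimes\gamma)}\le(Q-1)^j\sqrt{M_j}.
\end{equation}

For high degrees we need another bound. Its proof is a fixed-point calculation of the kind used by \citet{wu} and \citet{ameen25}.

\begin{lemma}\label{lem:high}
Fix an even $q\ge2$ and let $R=\sqrt{(\log v)/(qv)}$. For large $v$ and all $j$,
\[
\|K_j\|_{L^q(\gamma\otimes\gamma)}\le R^{-j}\exp(C_q\log^2v).
\]
\end{lemma}

\begin{proof}
For fixed $v$, the bound $M_j\le\binom{N+j}{j}$ is polynomial in $j$. As $(q-1)R<1$, \eqref{eq:hyper} shows that the series for $K^{(R)}$ converges in $L^q$. Any product $K_{j_1}\cdots K_{j_q}$ has the form $\langle\Psi(x),\Psi(y)\rangle$, so its mean is $\|E\Psi\|^2\ge0$. Expanding the $q$th power therefore gives
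\[
R^{jq}EK_j^q\le E(K^{(R)})^q .
\]

Let $g_1,\dots,g_q$ be independent and uniform. Put $\mathbf G=\sum_ig_i$, $a=qR^2/(1-R^2)$ and $b=R/(1-R^2)$. Mehler's formula and a Gaussian integral give
\[
E(K^{(R)})^q=E\Big[(1-R^2)^{-qN/2}\det\{(1+a)^2I-b^2\mathbf G^\top\mathbf G\}^{-1/2}\Big].
\]
Since $\|\mathbf G\|_{\rm op}\le q$ and $NR^4\le\log^2v$, the logarithm of the integrand is
\[
\tfrac12qNR^2-qNR^2+\tfrac12R^2\tr(\mathbf G^\top\mathbf G)+O_q(NR^4)
=R^2\sum_{i<l}\tr(g_i^{-1}g_l)+O_q(\log^2v),
\]
uniformly in the permutations. Integrate out $g_q,\dots,g_2$ in turn, using H\"older's inequality and the nonnegativity of the traces. This yields
\[
E\exp\Big\{R^2\sum_{i<l}\tr(g_i^{-1}g_l)\Big\}\le\big(Ee^{qR^2\tr g}\big)^{q-1}.
\]
If $g$ fixes $f$ nodes, it fixes at most $f^2/2+v/2$ pairs, and the probability of exactly $f$ fixed nodes is at most $1/f!$. Hence
\[
Ee^{qR^2\tr g}\le\sqrt v\,\sum_{f=0}^v\frac1{f!}\exp\Big(\frac{f^2\log v}{2v}\Big).
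\]
For $3\le f\le v$ we have $(\log v)/v\le(\log f)/f$, so the summand is at most $f^{f/2}/f!\le1$. The other three summands are bounded. The right side is thus at most $v^2$, which proves the lemma.
\end{proof}

Set
\[
j_0=\Big\lfloor\frac{\log v}{50\log\log v}\Big\rfloor,\qquad r_*=\frac{\log v}{4v},
\]
so that $j_0\log v\sim\Lambda_v/50$.

\begin{lemma}\label{lem:series}
For large $v$ and $0\le t\le r_*$,
\[
\sum_{j\ge1}M_jt^j\le2t,\qquad\sum_{j>j_0}M_jt^j\le v^{-j_0/2}.
\]
\end{lemma}

\begin{proof}
Let $J=\lceil\log^3v\rceil$. For $j\le J$ we have $M_jt^j\le(2J^2t)^j$, and $2J^2t\le v^{-2/3}$. The terms with $2\le j\le J$ therefore sum to at most $8J^4t^2=o(t)$. Those with $j_0<j\le J$ sum to at most $2v^{-2(j_0+1)/3}$.

Lemma~\ref{lem:high} with $q=2$ gives $M_j\le(2r_*)^{-j}e^{O(\log^2v)}$. The terms with $j>J$ therefore sum to at most $(t/r_*)2^{-J}e^{O(\log^2v)}$, which is $o(tv^{-j_0})$. Since $M_1=1$, both claims follow.
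\end{proof}

\subsection{Construction of the Distribution}

The vector $\Phi=(\Phi_1,\dots,\Phi_{j_0})$ has dimension
\[
M\le j_0(2j_0^2)^{j_0}\le(\log v)^{2j_0}\le v^{1/25}.
\]
By Markov's inequality and Lemma~\ref{lem:series}, with $\gamma$-probability at least $1/2$,
\begin{equation}\label{eq:good}
\|\Phi(\theta)\|^2\le4M\qquad\text{and}\qquad\sum_{j>j_0}r_*^j\|\Phi_j(\theta)\|^2\le4v^{-j_0/2}.
\end{equation}
The ball of radius $2\sqrt M$ in $\R^M$ can be covered by at most
\[
(1+8\sqrt M\,v^{j_0})^M\le\exp(v^{1/25}\log^2v)
\]
balls of diameter $v^{-j_0}$. Hence there is a measurable set $\Theta$ on which \eqref{eq:good} holds and for which
\begin{equation}\label{eq:cell}
\gamma(\Theta)\ge\exp(-v^{1/10}),\qquad\|\Phi(\theta)-\Phi(\theta')\|\le v^{-j_0}\quad(\theta,\theta'\in\Theta).
\end{equation}
We define $\Pi=\gamma(\,\cdot\mid\Theta)$.

\paragraph{Part (a).}
Under $\gamma\otimes\gamma$ and for fixed $g$, the number of coordinates with $\theta_e>1$ and $(g\theta')_e<0$ is binomial with success probability above $0.079$. By Hoeffding's inequality it is below $N/20$ with probability at most $e^{-N/1000}$. Separation thus fails with probability at most $v!\,e^{-N/1000}$. Under $\Pi\otimes\Pi$ this bound is multiplied by at most $\exp(2v^{1/10})$, and it still tends to zero.

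\paragraph{Part (b).}
Here $r=R/2$, with $R$ as in Lemma~\ref{lem:high}. Write $K=K^{(r)}$, and write $\|\cdot\|_{q,\Pi}$ for the norm of $L^q(\Pi\otimes\Pi)$. Fix $\theta_0\in\Theta$ and let $\kappa=\sum_{j=0}^{j_0}r^j\|\Phi_j(\theta_0)\|^2$. Then $1\le\kappa\le1+4rM\le2$. We bound $K-\kappa$ in three ranges of degrees.

For $j\le j_0$, \eqref{eq:good} and \eqref{eq:cell} give, on $\Theta\times\Theta$,
\[
\Big|\sum_{j\le j_0}r^jK_j-\kappa\Big|\le4r\sqrt M\,v^{-j_0}\le v^{-j_0}.
\]
For $j_0<j\le v^{1/9}$, apply \eqref{eq:hyper} with $Q=\lceil v^{1/10}\rceil\ge q$:
\[
r^j\|K_j\|_{q,\Pi}\le r^j\gamma(\Theta)^{-2/Q}\|K_j\|_{L^Q(\gamma\otimes\gamma)}\le e^2(\sqrt2\,rQj)^j\le e^2v^{-j/4}.
\]
The last step uses $\frac12-\frac1{10}-\frac19>\frac14$. For $j>v^{1/9}$, Lemma~\ref{lem:high} gives
\[
r^j\|K_j\|_{q,\Pi}\le2^{-j}\exp(v^{1/10}+C_q\log^2v),
\]
and these terms sum to at most $v^{-j_0}$. Altogether,
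\[
\delta:=\|K-\kappa\|_{q,\Pi}\le v^{-j_0/4}.
\]

Let $\bar\ell=\int\ell_\theta\,d\Pi$ and $\bar K(\theta)=\int K(\theta,\theta')\,d\Pi(\theta')$. By \eqref{eq:inner},
\[
\Big\|\int\ell_\theta^{\otimes q}\,d\Pi-\bar\ell^{\,\otimes q}\Big\|_{L^2(\gamma^{\otimes q})}^2=EK^q-2E\bar K^q+(EK)^q,
\]
with expectations under $\Pi\otimes\Pi$. By Jensen's inequality, each of $K$, $\bar K$ and $EK$ is within $\delta$ of $\kappa$ in $L^q$. Each of the three moments is therefore within $q3^{q-1}\delta$ of $\kappa^q$. The total variation distance is at most half the $L^2$ distance, so it is $O_q(v^{-j_0/8})$. This is at most $e^{-\Lambda_v/600}$ for large $v$.

\paragraph{Part (c).}
Here $r=r_*$. For $\theta,\theta'\in\Theta$, \eqref{eq:good} and \eqref{eq:cell} give
\[
\|\ell_\theta-\ell_{\theta'}\|_{L^2(\gamma)}^2=\sum_{j\ge1}r_*^j\|\Phi_j(\theta)-\Phi_j(\theta')\|^2\le v^{-2j_0}+16v^{-j_0/2}.
\]
Hence $\TV(P_\theta,P_{\theta'})\le3v^{-j_0/4}\le e^{-\Lambda_v/220}$. \qed

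\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:S-minimax}

\paragraph{The case $n\le v/\log v$.}
For fixed $n$ this case follows from \citet{ameen25}. To obtain uniformity in $n$, we use an entropy version of the last-matching argument of \citet{ameen26}. Let $b=\min(\epsilon,1)/4$ and $r=b\sqrt{(\log v)/(nv)}$. For $m\le2n$, put $\mathbb Q_m=\int P_\theta^{\otimes m}\,d\gamma(\theta)$. Every marginal of $\mathbb Q_m$ is $\gamma$, so the chain rule gives
\[
\mathrm{KL}(\mathbb Q_m\,\|\,\gamma^{\otimes m})=\sum_{i=2}^mI(X_i;X_1,\dots,X_{i-1}),
\]
where $I$ denotes mutual information.

Let $Y$ be the sum of the first $i-1$ observations before relabeling, scaled to have law $\gamma$. It is sufficient for $\theta$ in those observations, so the $i$th term is at most $I(X_i;Y)$. Before relabeling, each coordinate of $X_i$ has correlation $\varrho$ with the same coordinate of $Y$, where
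\[
\varrho^2=\frac{(i-1)r^2}{1+(i-2)r}\le(i-1)r^2\le r_* .
\]
The density of $(X_i,Y)$ with respect to $\gamma\otimes\gamma$ is $K^{(\varrho)}$. Bounding relative entropy by the $\chi^2$ divergence and using Lemma~\ref{lem:series}, we get
\[
I(X_i;Y)\le\sum_{j\ge1}M_j\varrho^{2j}\le2(i-1)r^2 .
\]
Thus $\mathrm{KL}(\mathbb Q_m\,\|\,\gamma^{\otimes m})\le m^2r^2$. Since $n^2r^2\le b^2$, Pinsker's inequality and the triangle inequality give
\[
\TV(\mathbb Q_{2n},\mathbb Q_n\otimes\mathbb Q_n)\le3b .
\]

The law $\mathbb Q_{2n}$ is a mixture of null distributions. The law $\mathbb Q_n\otimes\mathbb Q_n$ arises from independent $\theta_A,\theta_B\sim\gamma$, which are separated with probability $1-o(1)$. Hence some separated pair has power at most $\alpha+3b+o(1)\le\alpha+\epsilon$. In this range the first term of $\psi(v,n)$ is the larger one, so \eqref{eq:sep} is at least $b\sigma^2\psi(v,n)/800$.

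\paragraph{The case $v/\log v<n\le e^{\Lambda_v/250}$.}
Take $r=r_*$. By Proposition~\ref{prop:prior}(a) and (c), there is a separated pair $(\theta,\theta')$ with $\TV(P_\theta,P_{\theta'})\le e^{-\Lambda_v/220}$. The laws of the data under the null $(\theta,\theta)$ and under the alternative $(\theta,\theta')$ are within $ne^{-\Lambda_v/220}=o(1)$ in total variation. The power at this alternative is therefore at most $\alpha+o(1)$. Finally, \eqref{eq:sep} gives a squared separation of at least $\sigma^2(v\log v)/1600\ge\sigma^2\psi(v,n)/3200$. \qed

\end{document}
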